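\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Group-Relative Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods fine-tune large language models from forward passes alone. GRZO lowers their variance by perturbing each example separately, and it divides the update by the batch standard deviation of the loss differences. Its existing convergence proof passes through a concentration analysis of this random denominator. We give a short, self-contained proof in which the denominator need not concentrate: Cauchy--Schwarz controls the direction of the step, and sign symmetry controls its length. The original bound is false as printed and needs an additive bias term. We prove the corrected bound at the original step sizes, with constants $8/3$ and $3$ in place of $8$ and $4$, and show that both finite differencing and normalization contribute unavoidable bias. The printed inequality follows once the step size exceeds an explicit threshold.
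\end{abstract}

\section{Introduction}

Much of the memory spent on fine-tuning a large language model goes to backpropagation. Forward-only optimizers such as MeZO \citep{malladi} avoid this cost by estimating the gradient from two loss values along a random direction. The price is a variance proportional to the number $D$ of parameters.

GRZO \citep{tan} gives each of the $B$ examples in a mini-batch its own direction and normalizes the loss differences by their standard deviation $s$. Its main guarantee (Theorem~3 of \citealp{tan}, restated there as Theorem~4) concerns a smoothed objective $F_\sigma$ with smoothness constant $\cL$. In the notation of Sections~\ref{sec:method} and~\ref{sec:theory}, it asserts that
\begin{gather}
\Psi_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F_\sigma(\theta_t)\|^2
\le\frac{8\bigl(F_\sigma(\theta_0)-F_\sigma^\star\bigr)}{\eta T}+4\cL\eta\beta,
\label{eq:orig}\\
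\beta=\frac{D+m_4-2}{B}\nu^2+2\kappa c_{\rm bias}^2\sigma^4D^2+C_{\rm ZO},
\qquad C_{\rm ZO}=O(\rho^2\sigma^4D^4).
\label{eq:beta}
\end{gather}

The original proof, the only one we know of, computes the mean and variance of the unnormalized estimator. It then applies the delta method to $s$ and transfers both moments through an expansion of $1/(s+\epsilon)$. This route is long, and it loses two bias terms. As a result, \eqref{eq:orig} fails for small $\eta$, so the printed statement cannot be proved in full.

We use the fact that descent requires much less than a formula for the mean. In the gradient direction, the useful part of the update is a sum of squares, and a positive normalizer cannot change its sign. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof.} Two one-step inequalities give \eqref{eq:orig} with smaller constants and an explicit bias term (Theorem~\ref{thm:main}). Appendix~\ref{app:proof} contains the whole argument.
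\item \textbf{Scope.} We cover the hypotheses of the original formal statement, which assume bounds on the bias and variance of the update. We also prove the bound without assuming these, both for the unnormalized estimator and, in an explicit range of batch sizes, for normalized GRZO.
\item \textbf{Sharpness.} Counterexamples show that the correction is necessary (Proposition~\ref{prop:sharp}). Corollary~\ref{cor:orig} recovers \eqref{eq:orig} itself above a step-size threshold.
\end{itemize}

\section{Background and Related Work}

\subsection{ZO Optimization as Biased SGD}
Nonconvex ZO bounds usually come from summing a one-step descent inequality \citep{ghadimi,nesterov}. \citet{ajalloeian} do this for general biased oracles and show that an additive bias leaves an error floor. Our last step is this standard argument, and case~(a) of Theorem~\ref{thm:main} is their calculation.

\subsection{Moments of the Unnormalized Estimator}
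The perturbations of GRZO come from Flipout \citep{wen}, where their marginal law and a general variance decomposition are established. \citet{gao} express the error of a finite-difference estimator through the fourth moment of its perturbations. The second-moment calculation \eqref{eq:linear} below is also in \citet{tan}, and we repeat it for completeness.

\subsection{Random Normalizers}
FZOO \citep{dang} also divides by a standard deviation of losses. The analysis closest to our setting is that of \citet{ye}. They show that this deviation tracks the stochastic gradient norm with high probability when all directions probe the same sample, and they assume almost surely bounded gradient noise. \citet{kaya} observe that standardization and non-Gaussian perturbations can each change the mean update, and use trigonometric objectives to exhibit the latter effect. Our second counterexample is modeled on the known bias of clipped SGD \citep{koloskova}.

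We borrow two further devices. Removing a random denominator by a H\"older-type inequality is familiar from the analysis of AdaGrad \citep{ward}. Averaging a self-normalized sum over signs goes back at least to \citet{efron}.

\section{Method}
\label{sec:method}

This section recalls GRZO and rewrites its normalization as a scalar weight. The objective is $F(\theta)=\E_\xi\,\ell(\theta;\xi)$ on $\mathbb{R}^D$. As in \citet{tan}, derivatives commute with $\E_\xi$, and for all $\theta$,
\[
\|\nabla^3\ell(\theta;\xi)\|_{\rm op}\le\rho,\qquad
\E\|\nabla\ell(\theta;\xi)-\nabla F(\theta)\|^2\le\nu^2 .
\]
For a random scalar or vector $X$, we write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\subsection{Per-Example Perturbations}
Each step draws a base $u\in\mathbb{R}^D$ with i.i.d.\ symmetric entries of variance one. Put
\[
m_4=\E u_1^4,\qquad m_8=\E u_1^8<\infty,\qquad m_\infty=\E\|u\|_\infty^2,\qquad
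F_\sigma(\theta)=\E F(\theta+\sigma u).
\]
A Rademacher base has $m_4=m_\infty=1$. A Gaussian base has $m_4=3$ and $m_\infty=O(\log 2D)$. Example $\xi_i$ receives the direction $z_i=u\odot v_i$, where on each weight matrix $v_i$ is the outer product of two uniform sign vectors. The base, the sign vectors and the i.i.d.\ examples are all independent.

\begin{lemma}[Flipout directions]
\label{lem:flip}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Each $z_i$ has the law of $u$, and $\|z_i\|=\|u\|$.
\item Given $u$, the $z_i$ are i.i.d.\ with $\E[z_iz_i^\top\mid u]=\operatorname{diag}(u_k^2)$.
\item Negating any $z_i$ preserves the joint law of $z_1,\dots,z_B$.
\item If $m_4\le3$, then $\E\ip{g}{z_i}^4\le3\|g\|^4$ for every $g\in\mathbb{R}^D$.
\end{enumerate}
\end{lemma}

\subsection{Normalization as a Random Weight}
Define the difference quotients, the canonical estimator and the batch standard deviation by
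\[
y_i=\frac{\ell(\theta+\sigma z_i;\xi_i)-\ell(\theta-\sigma z_i;\xi_i)}{2\sigma},\qquad
G=\frac1B\sum_iy_iz_i,\qquad
s^2=\frac{4\sigma^2}{B}\sum_i(y_i-\bar y)^2,
\]
where $\bar y$ is the mean of the $y_i$. GRZO moves along $-G/(s+\epsilon)$, with $\epsilon>0$. The theorem of \citet{tan} absorbs the factor $1/(s_\star+\epsilon)$ into the step size, where $s_\star^2=\E[s^2\mid\theta]$. With that convention the iteration is
\begin{equation}
\theta_{t+1}=\theta_t-\eta\hat g_t,\qquad \hat g=wG,\qquad w=\frac{s_\star+\epsilon}{s+\epsilon}.
\label{eq:update}
\end{equation}
Let $W$ be a constant that bounds $1+s_\star/\epsilon$ at every iterate. A finite $W$ exists whenever $\nabla F_\sigma$ is bounded, by \eqref{eq:y} below. Conditionally on the iterate,
\begin{equation}
0<w\le W,\qquad \|1/w\|_{L^2}\le1,
\label{eq:w}
\end{equation}
the last bound by the triangle inequality. Finally, let $\chi$ be a constant that bounds $\|w-1\|_{L^2}$ at every iterate. The choice $\chi=W$ is always valid.

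\section{Theoretical Analysis}
\label{sec:theory}

A step makes progress if it points along the gradient and is not too long. We bound these two quantities at a fixed iterate $\theta$, writing
\[
h=\nabla F_\sigma(\theta),\qquad \kappa=\frac{D-1}{B}+m_4-1,\qquad R=\sqrt{m_8}\,\rho\sigma^2D^2 .
\]
Set $b=0$ for a Gaussian base and $b=\frac{m_4+3}{6}\rho\sigma^2\sqrt D$ otherwise. All statements of this section are proved in Appendix~\ref{app:proof}.

\begin{theorem}[Alignment]
\label{thm:align}
We have $\|\E G-h\|\le b$. If $m_4\le3$, then
\[
\E\ip{h}{wG}\ge\frac{\|h\|^2}{\sqrt3}-(b+b_{\rm norm})\|h\|,\qquad
b_{\rm norm}=\chi\Bigl(\nu\sqrt{3/B}+R/\sqrt D\Bigr).
\]
\end{theorem}

\begin{theorem}[Second Moment]
\label{thm:moment}
Let $\Gamma^2=(\kappa+1)\|h\|^2+\frac{D+m_4-1}{B}\nu^2$. Then $\E\|G\|^2\le(\Gamma+R)^2$, and
\[
\E\|wG\|^2\le M(\Gamma+R)^2,\qquad
M=\Bigl(1+\frac2B\Bigr)\Bigl(1+\sqrt{m_\infty B/D}\Bigr)^2+2W^2e^{-B/4}.
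\]
\end{theorem}

The remaining assumption is the original one.

\begin{assumption}
\label{ass}
The gradient of $F_\sigma$ is $\cL$-Lipschitz, $F_\sigma\ge F_\sigma^\star$, and the step size obeys $\cL\eta\le\frac12$ and $\cL\eta\kappa\le\frac18$.
\end{assumption}

Let $\beta_0=\frac{D+m_4-2}{B}\nu^2+10R^2$. This is \eqref{eq:beta} with an explicit $C_{\rm ZO}$ and without the middle term.

\begin{theorem}[Nonconvex Convergence]
\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\theta_{t+1}=\theta_t-\eta\hat g_t$. For every $T\ge1$,
\begin{equation}
\Psi_T\le\frac{8\bigl(F_\sigma(\theta_0)-F_\sigma^\star\bigr)}{3\eta T}+3\cL\eta\beta+12\zeta^2
\label{eq:main}
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Original formal hypotheses.} The constant $\beta$ is given by \eqref{eq:beta}, and at every iterate
\[
\|\E\hat g-h\|\le\zeta,\qquad
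\E\|\hat g-\E\hat g\|^2\le\kappa\|\nabla F\|^2+\tfrac{D+m_4-2}{B}\nu^2+C_{\rm ZO},
\]
and $\|h-\nabla F\|\le c_{\rm bias}\sigma^2D$.
\item \textbf{Canonical estimator.} Here $\hat g=G$ and $D+m_4\ge3$, with $\beta=\beta_0$ and $\zeta=b$.
\item \textbf{Normalized GRZO.} Here $\hat g=wG$, $m_4\le3$ and
\[
\max\{16,\,8\ln(2W)\}\le B\le D/(50m_\infty),
\]
with $\beta=\beta_0$ and $\zeta=b+b_{\rm norm}$.
\end{enumerate}
\end{theorem}

The displayed conditions in (a) are (A4) and (A5) of \citet[Theorem~4]{tan}, with $\zeta$ denoting the $O(\sigma^2)$ term in (A4). Cases (b) and (c) assume neither. In those cases the bias can be absorbed into $\beta$ unless $\eta$ is small.

\begin{corollary}[The printed inequality]
\label{cor:orig}
In cases (b) and (c), inequality \eqref{eq:orig} holds with $C_{\rm ZO}=13R^2$, provided that
\begin{enumerate}[label=(\roman*),nosep]
\item the base is Gaussian or $\cL\eta\ge D^{-3}$, and
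\item in case (c), $\cL\eta\ge96\chi^2/D$.
\end{enumerate}
\end{corollary}

In case (c) we have $\kappa\le1.04D/B$, so these conditions are compatible with Assumption~\ref{ass} once $B\ge800\chi^2$.

\paragraph{Comparison with the Original Proof.}
Three parts of the original argument disappear. We expand $y_i$ about $\nabla F_\sigma$, so the smoothing error joins the Taylor remainder and is not tracked separately. We use uncentered moments, so there is no variance decomposition and no separate shared-base term. Most importantly, we never approximate $1/(s+\epsilon)$. This removes the concentration lemma and the transfer of moments, together with their dependence on the kurtosis of the loss differences and the participation ratio of the gradient. Their replacements are one use of \eqref{eq:w}, an average over signs and a short induction. Concentration of $s$, where it holds, merely lowers $\chi$, because $|w-1|\le|s-s_\star|/\epsilon$.

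\section{Counterexamples}
\label{sec:sharp}

We now test the differences between \eqref{eq:orig} and \eqref{eq:main} one at a time. The constructions are in Appendix~\ref{app:sharp}.

\begin{proposition}[Necessity of the corrections]
\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For a Rademacher base and any $D,B,\rho,\sigma$, there is an instance of case (a) with $\nu=0$ and $\zeta\le b$ for which $\Psi_T=\rho^2\sigma^4D/\pi^4$ for all $\eta$ and $T$, with or without normalization.
\item For a Gaussian or Rademacher base, any $D$, $B\ge16$ and $\sigma\le1$, there is an instance with $\nu>0$ and $W=3$ for which \eqref{eq:update} with $\eta=T^{-1/2}$ has $\liminf_T\Psi_T\ge c\nu^2/B$. Here $c>0$ is absolute.
\item For a Rademacher base and $B\ge2$, there is a noiseless quadratic on which \eqref{eq:update} violates both \eqref{eq:orig} and \eqref{eq:main} whenever $W_0=1+s_\star(\theta_0)/\epsilon$ satisfies $(\eta W_0-1)^2>2^{B+1}/\eta$.
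\item For $D=m_4=1$, the canonical estimator can violate both bounds.
\end{enumerate}
\end{proposition}

\paragraph{Finite-Difference Bias.}
In (i), the right side of \eqref{eq:orig} tends to $\cL\eta\cdot O(\rho^2\sigma^4D^4)$ as $T\to\infty$. Hence \eqref{eq:orig} fails when $\cL\eta$ is below a constant multiple of $D^{-3}$, even under (A4) and (A5). The term $b^2$ and the first threshold in Corollary~\ref{cor:orig} therefore have the right order. The original proof drops a term $O(\eta\sigma^4)$ from its descent inequality.

\paragraph{Normalization Bias.}
In (ii), the right side of \eqref{eq:orig} tends to zero and the left side does not, although $b=0$ for a Gaussian base. For large $D$ this instance lies in case (c), and for small $\sigma$ it matches $b_{\rm norm}^2$ up to a constant. The original transfer argument takes the relative fluctuation of $\ip hG$ to be $O(B^{-1/2})$. Here that fluctuation is of order $\nu/(\sqrt B\|h\|)$ near the stationary point, which is unbounded.

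\paragraph{Side Conditions.}
By (iii), at a fixed step size $B$ must grow at least like $\log W$. By (iv), the condition $D+m_4\ge3$, which is automatic for $D\ge2$, cannot be deleted.

\section{Conclusion}
The convergence of GRZO follows from one alignment bound and one second-moment bound, and neither requires the normalizer to concentrate. The argument keeps the original step sizes and the $1/B$ scaling of the noise term. It also identifies the error floor that the original statement omits.

\section*{Limitations}
We prove a corrected theorem, and we recover the printed inequality only under the conditions of Corollary~\ref{cor:orig} or when $\zeta=0$. Case (c) needs a finite $W$, and for very small $\epsilon$ it may call for batches well above $16$. We do not claim that its conditions $m_4\le3$ and $B\le D/(50m_\infty)$ are necessary. The default $\chi=W$ is crude when $W$ is large, and our matching lower bound treats only bounded $W$.

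\appendix

\section{Proof of Convergence}
\label{app:proof}

\subsection{Directions and Linearization}

\paragraph{Proof of Lemma~\ref{lem:flip}.}
Changing the signs of independent symmetric coordinates preserves their law, which gives (i). The product of two distinct entries of $v_i$ contains some independent sign exactly once. Thus $\E v_iv_i^\top=I$, which gives (ii). For (iii), negate one of example $i$'s two sign vectors in every matrix. By (i), the moment in (iv) equals $3\|g\|^4+(m_4-3)\sum_kg_k^4$. \qed

\paragraph{Linearization.}
Let $d_i=\nabla\ell(\theta;\xi_i)-\nabla F(\theta)$. These vectors are i.i.d., centered and independent of the directions. Taylor's theorem gives
\[
|y_i-\ip{\nabla\ell(\theta;\xi_i)}{z_i}|\le\tfrac16\rho\sigma^2\|u\|^3,\qquad
\|h-\nabla F(\theta)\|\le\tfrac12\rho\sigma^2D,
\]
where the second bound uses $h=\E\nabla F(\theta+\sigma u)$ and $\E u=0$. Therefore
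\begin{equation}
y_i=\ip{h+d_i}{z_i}+e_i,\qquad
|e_i|\le\bar e:=\rho\sigma^2\bigl(\tfrac16\|u\|^3+\tfrac12D\|u\|\bigr).
\label{eq:lin}
\end{equation}
Jensen's inequality gives $\E\|u\|^{2j}\le m_8D^j$ for $j=1,\dots,4$, so
\begin{equation}
\|\bar e\,u\|_{L^2}\le R,\qquad \|\bar e\|_{L^2}\le R/\sqrt D .
\label{eq:rem}
\end{equation}

\subsection{Alignment: Proof of Theorem~\ref{thm:align}}

\paragraph{Mean.}
By symmetry, $\E G=\E[F(\theta+\sigma u)u]/\sigma$. Freeze all coordinates of $u$ except $u_k$, and put $f(u_k)=F(\theta+\sigma u)/\sigma$. Then
\[
(\E G-h)_k=\E[u_kf(u_k)-f'(u_k)].
\]
For a Gaussian base this vanishes by integration by parts (Stein's identity). For any symmetric base it vanishes when $f$ is quadratic. Subtract from $f$ its quadratic Taylor polynomial at $0$. Since $|f'''|\le\rho\sigma^2$, what remains has absolute value at most $\rho\sigma^2(m_4/6+1/2)$. Hence $\|\E G-h\|\le b$.

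\paragraph{Signal.}
Put $p_i=\ip h{z_i}$. By \eqref{eq:lin}, $\ip hG=P+N$, where
\[
P=\frac1B\sum_ip_i^2\ge0,\qquad N=\frac1B\sum_ip_i\ip{d_i}{z_i}+\frac1B\sum_ip_ie_i .
\]
Lemma~\ref{lem:flip} gives $\E P=\|h\|^2$ and $\|P\|_{L^2}\le\sqrt3\|h\|^2$. Two uses of Cauchy--Schwarz, followed by \eqref{eq:w}, yield
\begin{equation}
\|h\|^4=(\E P)^2\le\E[wP]\,\E[P/w]\le\E[wP]\cdot\sqrt3\|h\|^2 .
\label{eq:signal}
\end{equation}

\paragraph{Noise.}
The terms $p_i\ip{d_i}{z_i}$ are orthogonal in $L^2$, because the $d_i$ are independent and centered. Each has second moment at most $3\|h\|^2\nu^2$, by Cauchy--Schwarz and Lemma~\ref{lem:flip}(iv) applied given $d_i$. Lemma~\ref{lem:flip}(ii) and the exchangeability of the $u_k$ give
\[
\E[p_i^2\bar e^2]=\sum_kh_k^2\,\E[u_k^2\bar e^2]=\|h\|^2\,\|\bar e\,u\|_{L^2}^2/D .
\]
Thus $\|N\|_{L^2}\le\|h\|(\nu\sqrt{3/B}+R/\sqrt D)$. Since $\E N=\ip h{\E G-h}$,
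\[
|\E[wN]|\le|\E N|+\|w-1\|_{L^2}\|N\|_{L^2}\le(b+b_{\rm norm})\|h\| .
\]
Combining this with \eqref{eq:signal} proves the theorem. \qed

\subsection{Second Moment: Proof of Theorem~\ref{thm:moment}}

\paragraph{Canonical Estimator.}
Lemma~\ref{lem:flip} gives $\E(z_iz_i^\top)^2=(D+m_4-1)I$ and $\E[z_iz_i^\top z_jz_j^\top]=m_4I$ for $i\ne j$. Consequently
\begin{equation}
\E\Bigl\|\frac1B\sum_iz_iz_i^\top(h+d_i)\Bigr\|^2
\le\frac{D+m_4-1}{B}\bigl(\|h\|^2+\nu^2\bigr)+\frac{B-1}{B}m_4\|h\|^2=\Gamma^2 .
\label{eq:linear}
\end{equation}
By \eqref{eq:lin}, \eqref{eq:rem} and the triangle inequality, $\|G\|_{L^2}\le\Gamma+R$. In the same way,
\begin{equation}
\|y_1\|_{L^2}\le\sqrt{\|h\|^2+\nu^2}+R/\sqrt D\le\sqrt{B/D}\,(\Gamma+R).
\label{eq:y}
\end{equation}

\paragraph{Averaging over Signs.}
We may assume $s_\star>0$, since otherwise $w=1$. With the convention $0/0=0$, set
\[
q^2=\frac1B\sum_iy_i^2,\qquad \tau=\frac{\bar y^2}{q^2},\qquad
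\Lambda=\frac{\|G\|^2}{q^2},\qquad \alpha=\frac{\epsilon}{s_\star+\epsilon}.
\]
Then $s^2=4\sigma^2q^2(1-\tau)$ and $s_\star^2\le4\sigma^2\E y_1^2$. Since $1/w=\alpha+(1-\alpha)s/s_\star$, convexity of $t\mapsto t^{-2}$ gives $w^2\le\alpha+(1-\alpha)s_\star^2/s^2$. We use this when $\tau\le\frac12$, where $(1-\tau)^{-1}\le1+2\tau$, and use $w\le W$ otherwise:
\[
\|wG\|^2\le\bigl(\alpha+W^2\mathbf 1_{\{\tau>1/2\}}\bigr)\|G\|^2+(1-\alpha)(1+2\tau)\,\Lambda\,\E y_1^2 .
\]
Replace each $z_i$ by $\omega_iz_i$, with fresh independent uniform signs $\omega_i$. This preserves the joint law and sends $y_i$ to $\omega_iy_i$, so it leaves $G$, $q$ and $\Lambda$ fixed. Averaging over the signs alone gives $\E_\omega\tau\le1/B$. The inequality $\Pr_\omega(|\sum_i\omega_iy_i|>t)\le2\exp(-t^2/(2\sum_iy_i^2))$ of \citet{hoeffding} gives $\Pr_\omega(\tau>\frac12)\le2e^{-B/4}$. Hence
\begin{equation}
\E\|wG\|^2\le\bigl(\alpha+2W^2e^{-B/4}\bigr)\E\|G\|^2+(1-\alpha)\bigl(1+\tfrac2B\bigr)\,\E\Lambda\;\E y_1^2 .
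\label{eq:signs}
\end{equation}

\paragraph{The Self-Normalized Sum.}
Given $u$, the pairs $(y_i,z_i)$ are i.i.d. Consider the first $n$ of them, and put $V_i=\sum_{j\ne i}y_jz_j$. Expanding the square and applying Cauchy--Schwarz,
\[
\frac{\|\sum_iy_iz_i\|^2}{\sum_iy_i^2}
\le\|u\|^2+\frac{\sum_iy_i\ip{z_i}{V_i}}{\sum_iy_i^2}
\le\|u\|^2+\biggl(\sum_i\frac{\ip{z_i}{V_i}^2}{\sum_{j\ne i}y_j^2}\biggr)^{1/2}.
\]
Let $\Phi_n$ be the conditional mean of the left side given $u$, with $\Phi_0=0$. Given $u$, the vector $z_i$ is independent of the other pairs and $\E[z_iz_i^\top\mid u]\preceq\|u\|_\infty^2I$. Jensen's inequality therefore gives
\[
\Phi_n\le\|u\|^2+\|u\|_\infty\sqrt{n\Phi_{n-1}} .
\]
By induction, $\sqrt{\Phi_n}\le\|u\|+\sqrt n\,\|u\|_\infty$. It follows that
\[
\E\Lambda=\frac{\E\Phi_B}{B}\le\frac DB\Bigl(1+\sqrt{m_\infty B/D}\Bigr)^2 .
\]
Substituting this and \eqref{eq:y} into \eqref{eq:signs} proves the theorem. \qed

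\subsection{Descent: Proof of Theorem~\ref{thm:main}}

Smoothness gives $\E F_\sigma(\theta-\eta\hat g)\le F_\sigma(\theta)-\eta J$, where $J=\E\ip h{\hat g}-\frac12\cL\eta\,\E\|\hat g\|^2$. We show that
\begin{equation}
J\ge\tfrac38\|h\|^2-\tfrac98\cL\eta\beta-\tfrac92\zeta^2 .
\label{eq:step}
\end{equation}
Summing over $t<T$ and dividing by $3\eta T/8$ then gives \eqref{eq:main}.

\paragraph{Case (a).}
Let $\mu=\E\hat g$. Since $\|\nabla F\|^2\le2\|h\|^2+2c_{\rm bias}^2\sigma^4D^2$, we have $\E\|\hat g\|^2\le\|\mu\|^2+2\kappa\|h\|^2+\beta$. Now \eqref{eq:step} follows from $\cL\eta\le1$, $\cL\eta\kappa\le\frac18$ and
\[
\ip h\mu-\tfrac12\|\mu\|^2=\tfrac12\|h\|^2-\tfrac12\|\mu-h\|^2 .
\]

\paragraph{Cases (b) and (c).}
The conditions in (c) give $M\le\frac98\cdot\frac43+\frac12=2$. Put $(a,K)=(1,1)$ in (b) and $(a,K)=(1/\sqrt3,2)$ in (c). Apply Theorems~\ref{thm:align} and~\ref{thm:moment} together with $\zeta\|h\|\le\frac1{18}\|h\|^2+\frac92\zeta^2$ and $(\Gamma+R)^2\le1.1\Gamma^2+11R^2$:
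\[
J\ge\Bigl(a-\tfrac1{18}-0.55K\cL\eta(\kappa+1)\Bigr)\|h\|^2
-0.55K\cL\eta\Bigl(\tfrac{D+m_4-1}{B}\nu^2+10R^2\Bigr)-\tfrac92\zeta^2 .
\]
In (b), $\cL\eta(\kappa+1)\le\frac58$ and the second bracket is at most $2\beta_0$. In (c), $\kappa\ge49$ and $D\ge800$, so $\cL\eta(\kappa+1)\le0.13$ and the second bracket is at most $1.01\beta_0$. In both cases \eqref{eq:step} follows. \qed

\paragraph{Remark (Other Batch Sizes).}
For normalized GRZO with $m_4\le3$, $D\ge2$ and arbitrary $B$, take $K=M$ in the last display. If $M\cL\eta(\kappa+1)\le\frac14$, this gives \eqref{eq:main} with $\beta=M\beta_0$ and $\zeta=b+b_{\rm norm}$.

\subsection{Proof of Corollary~\ref{cor:orig}}
Since $1\le m_4\le\sqrt{m_8}$, we have $b\le\frac23RD^{-3/2}$. Condition (i) thus gives $24b^2\le12\cL\eta R^2$. In case (c), Cauchy--Schwarz and condition (ii) give
\[
24b_{\rm norm}^2\le24\chi^2\Bigl(\frac3{D-1}+\frac1{10D}\Bigr)\beta_0\le\frac{96\chi^2}{D}\beta_0\le\cL\eta\beta_0 .
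\]
In both cases $3\cL\eta\beta_0+12\zeta^2\le4\cL\eta(\beta_0+3R^2)$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Nothing in this appendix is used in the convergence proof. We write $x$ for the first coordinate of $\theta$.

\subsection{Finite-Difference Bias}
Take $\ell=F=\rho(\sigma/\pi)^3\sum_k\sin(\pi\theta^{(k)}/\sigma)$, where $\theta^{(k)}$ is the $k$th coordinate, and start at $0$. This function is bounded and smooth, with third derivative bounded by $\rho$. For every sign vector $z$ we have $F(\theta\pm\sigma z)=-F(\theta)$. Thus $F_\sigma=-F$, every $y_i$ is zero, and the iterates never move. It follows that $\Psi_T=\|\nabla F(0)\|^2=\rho^2\sigma^4D/\pi^4$. Case (a) holds with $\zeta=\rho\sigma^2\sqrt D/\pi^2$ and $c_{\rm bias}=\rho/2$. This proves (i).

\subsection{Normalization Bias}
Let $\xi+1/B$ be Bernoulli with mean $1/B$, and set
\[
\nu=\frac{\sqrt{B-1}}{B},\qquad \epsilon=2\sigma\nu,\qquad
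f(x)=\nu\sqrt{1+x^2},\qquad \ell(\theta;\xi)=f(x)+\xi x .
\]
The assumptions on the loss hold with $\cL=\rho=\nu$. In this subsection $u$, $v_i$ and $G$ denote first coordinates, $\operatorname{sd}$ is the batch standard deviation, and $C$ is an absolute constant that may change between uses. Let $r=\min\{1,|x|\}$ and $\lambda=\frac12\int_{-1}^1f'(x+\sigma ut)\,dt$. Since $f'$ is odd, $\nu$-Lipschitz and bounded by $\nu$, we have $|\lambda|\le\nu r$. Moreover,
\[
y_i=(\xi_i+\lambda)uv_i,\qquad G=u^2(\bar\xi+\lambda),\qquad
s/\epsilon=|u|\operatorname{sd}\bigl((\xi_i+\lambda)v_i\bigr)/\nu .
\]
In particular $s_\star\le\sqrt2\,\epsilon$, so $W=3$ is valid. Write $\mu(x)=\E[wG]$.

\paragraph{Drift at the Minimizer.}
Let $x=0$, and let $k$ count the positive $\xi_i$. Then $\bar\xi=(k-1)/B$ is centered and is negative only for $k=0$. Its positive and negative parts therefore both have mean $(1-1/B)^B/B\ge1/(3B)$. For $k=0$ we have $\operatorname{sd}(\xi_iv_i)\le1/B\le\nu/3$. For $0<k<B$,
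\[
\operatorname{sd}(\xi_iv_i)\ge\operatorname{sd}(|\xi_i|)=\Bigl(1-\frac2B\Bigr)\frac{\sqrt{k(B-k)}}{B}\ge\frac78\nu .
\]
The event $k=B$ has probability $B^{-B}$. Hence
\[
\frac{\mu(0)}{1+s_\star/\epsilon}\le-\frac1{3B}\,\E\Bigl[\frac{u^2}{1+|u|/3}-\frac{u^2}{1+7|u|/8}\Bigr]+B^{-B}.
\]
The bracket is nonnegative, increases with $|u|$, and exceeds $1/5$ at $|u|=1$. Both bases have $\Pr(|u|\ge1)\ge0.3$. So $|\mu(0)|\ge1/(60B)\ge\nu/(60\sqrt B)$.

\paragraph{From Drift to an Error Floor.}
Moving from $0$ to $x$ changes $s$ by at most $\epsilon|u|r$ and $s_\star$ by at most $\epsilon r$. It therefore changes $w$ by at most $(1+3|u|)r$. It changes $G$ by at most $u^2\nu r$, and $\|wG\|_{L^2}\le C\nu$ everywhere. Also, $F_\sigma'$ is odd and increasing, with $F_\sigma''\ge\nu/C$ on $[-1,1]$. Together these facts give
\[
|\mu(x)\cos x-\mu(0)|\le C\nu r\le C|F_\sigma'(x)| .
\]
Taylor's theorem gives $|\E\sin x_{t+1}-\E\sin x_t+\eta\,\E[\mu(x_t)\cos x_t]|\le C\eta^2\nu^2$. Summing over $t<T$ and applying Cauchy--Schwarz,
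\[
|\mu(0)|\le C\sqrt{\Psi_T}+\frac2{\eta T}+C\eta\nu^2 .
\]
Taking $\eta=T^{-1/2}$ and $T\to\infty$ proves (ii).

\subsection{Side Conditions}
For (iii), take $\ell=x^2/2$, so that $\rho=\nu=c_{\rm bias}=0$ and $\beta=\zeta=0$. Here $s_\star=2\sigma|x|\sqrt{1-1/B}$, so $W_0$ is as large as we please. With probability $2^{1-B}$, all $z_i$ have the same first coordinate. In that event $s=0$ and $x_1=(1-\eta W_0)x_0$. Thus $\Psi_2\ge2^{-B}(\eta W_0-1)^2x_0^2$, whereas both bounds are at most $2x_0^2/\eta$.

For (iv), take $\ell=x^2/2+\xi x$ with $\xi$ a uniform sign, and $x_0=0$. Both bounds equal zero, while $\Psi_2=\eta^2/2$. \qed

\end{document}
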